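\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\e}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\ka}{\kappa}

\begin{document}

\title{A short proof of mean-square exponential stability for neutral
stochastic delay differential equations with Markovian switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang and Tran gave a criterion for the mean-square exponential stability of
neutral stochastic delay differential equations with Markovian switching, a
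contractive neutral term and an arbitrary bounded delay. We prove it, under
their hypotheses and at their decay rate, by estimating one weighted supremum
in terms of itself. No auxiliary lemma, comparison principle or Halanay
inequality is used. We also examine their companion theorem on Euler--Maruyama
approximations, which assumes in addition a drift of linear growth. A scalar
linear example shows that it is false as stated. We prove its conclusion for
their scheme when the delay is uniformly continuous, and for every bounded delay
when the neutral term is evaluated at the same grid point as the other
coefficients.

\medskip\noindent{\bf Key words.} neutral stochastic delay differential
equations; Markovian switching; time-dependent delay; mean-square exponential
stability; Euler--Maruyama method

\medskip\noindent{\bf Mathematics subject classification.} 60H10, 34K50, 65C30
\end{abstract}

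\section{Introduction}

This paper is concerned with the decay of second moments for neutral stochastic
delay differential equations (NSDDEs) with Markovian switching. Such equations
model noisy systems with memory in a randomly changing environment; see
\cite{Mao,MY} for background. They prescribe the differential not of the state
$X$, but of a difference $Z$ between the state and a function of its past. A
stability proof therefore has to control $X$ and $Z$ together.

For a constant delay, the delayed term in the It\^o formula can be removed by a
change of the time variable, as in \cite{LY}. For a delay that is only bounded
and measurable, other tools have been used. These include Razumikhin arguments
\cite{Mao97}, integral inequalities related to Halanay's inequality \cite{Hal}
(see \cite{CSLH} for neutral equations with switching), and comparison with an
exponential function \cite{Ngoc}. Yang and Tran \cite[Theorem 3.2]{YT} followed
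the last approach and obtained an explicit criterion with an explicit decay rate
$\lambda_0$. They first prove a lemma that transfers decay from $Z$ to $X$. They
then show that a moment of $Z$ has no first time of crossing an exponential
barrier.

Can this criterion be proved directly? We show that it can, with the same
hypotheses and including the endpoint rate $\lambda_0$. Let $M$ be the supremum
of the exponentially weighted second moments of $X$, killed at a stopping time.
One application of the It\^o formula bounds each of these moments by a convex
combination of $M$ and a constant $B$ that depends on the initial data. The
weight of $B$ is bounded away from zero, so $M\le B$. This is the whole proof.

The ingredients are classical. The convexity inequality for the neutral term is
used in \cite[Chapter 6]{Mao} and \cite{LY,YT}. Estimating a weighted norm in
terms of itself is the usual small-gain idea, which also underlies the W-method
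\cite{KP}. Our contribution is to put the neutral term, the delayed terms and
the localization under one supremum, so that no intermediate result is needed.

The second theorem of Yang and Tran \cite[Theorem 4.3]{YT} asserts that, for a
drift of linear growth and small steps, their Euler--Maruyama (EM) scheme decays
at any prescribed rate below $\lambda_0$, whatever the delay. This cannot be
proved as stated: Example \ref{ex} satisfies all its hypotheses and is unstable
for arbitrarily small steps. The cause is that their scheme evaluates the
neutral term one step earlier than the drift and the diffusion. We prove the
assertion for that scheme when the delay is uniformly continuous, and for all
bounded delays when the lag is removed.

Section \ref{sec:for} fixes the setting. Section \ref{sec:exact} contains the
short proof. Section \ref{sec:num}, which is not needed for it, treats the EM
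schemes and the counterexample. Section \ref{sec:con} has some closing comments.

\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm of a vector and
the trace norm $\sqrt{\operatorname{trace}(A^\top A)}$ of a matrix $A$. For a
random variable $\eta$ and an event $A$, put $\E[\eta;A]=\E[\eta\mathbf 1_A]$
and $\|\eta\|_2=(\E|\eta|^2)^{1/2}$. The space $C([-r,0],\R^d)$ carries the
supremum norm $\|\cdot\|$, and $C^b_{\F_0}$ is the set of bounded
$\F_0$-measurable random elements of it.

\section{Formulation}\label{sec:for}

Let $\{\F_t\}$ be a filtration satisfying the usual conditions. Let $w$ be an
$m$-dimensional Brownian motion and $\al$ a right-continuous Markov chain on a
finite set $\M$ with generator $Q=(q_{ij})$. As usual, both are taken relative
to $\{\F_t\}$, and given $\F_t$ the future increments of $w$ are independent of
the future of $\al$. Fix $r>0$ and a Borel function
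$\delta:[0,\infty)\to[0,r]$. The equation is
\begin{equation}\label{main}
\begin{split}
Z(t)&=X(t)-G\big(X(t-\delta(t)),\al(t)\big),\\
dZ(t)&=f\big(X(t),X(t-\delta(t)),\al(t)\big)\,dt
+g\big(X(t),X(t-\delta(t)),\al(t)\big)\,dw(t)
\end{split}
\end{equation}
for $t\ge0$, with $X=\xi\in C^b_{\F_0}$ on $[-r,0]$ and $\al(0)=i_0\in\M$.

The standing assumptions are those of \cite{YT}. The coefficients
$f(x,y,i)\in\R^d$ and $g(x,y,i)\in\R^{d\times m}$ are locally Lipschitz in
$(x,y)\in\R^d\times\R^d$ and vanish at $(0,0)$. For some $\ka\in(0,1)$,
\[
G(0,i)=0,\qquad |G(x,i)-G(y,i)|\le\ka|x-y|\qquad(x,y\in\R^d,\ i\in\M).
\]
Each pair $(\xi,i_0)$ is assumed to determine a unique global solution. By a
solution we mean a progressively measurable process $X$ whose paths, almost
surely, are locally bounded and satisfy the integral form of \eqref{main}. This
includes continuous and c\`adl\`ag solutions. The process $Z$ is continuous, but
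$X$ may jump when $\al$ or $\delta$ does.

\begin{defn}
Eq.~\eqref{main} is \emph{mean-square exponentially stable} if, for some
$K,\lambda>0$, the bound $\E|X(t)|^2\le Ke^{-\lambda t}\E\|\xi\|^2$ holds for
all $t\ge0$ and all $(\xi,i_0)$.
\end{defn}

\section{Stability of the exact solutions}\label{sec:exact}

The criterion of \cite{YT} rests on the following condition.

\begin{itemize}
\item[(H)] There exist $p_i>0$ $(i\in\M)$ and $c_0,c_1,c_2\ge0$ such that, for
all $(x,y,i)$ and with $z=x-G(y,i)$,
\[
2z^\top f(x,y,i)+|g(x,y,i)|^2+\sum_{j\in\M}q_{ij}\frac{p_j}{p_i}|z|^2
\le-c_0|z|^2+c_1|x|^2+c_2|y|^2 .
\]
\end{itemize}
By the It\^o formula with switching \cite{MY}, the drift of
$p_{\al(t)}|Z(t)|^2$ is $p_i$ times the left side, evaluated at
$(x,y,i)=(X(t),X(t-\delta(t)),\al(t))$.

Let $p_{\max}$ and $p_{\min}$ be the largest and the smallest $p_i$, and let
$r_p=p_{\max}/p_{\min}$. For $0\le\lambda<\lambda_*:=-\frac2r\ln\ka$, put
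\[
\theta=\ka e^{\lambda r/2}<1,\qquad
H(\lambda)=\lambda-c_0+\frac{r_p(c_1+c_2e^{\lambda r})}{(1-\theta)^2}.
\]
The function $H$ is continuous and strictly increasing. If $H(0)<0$ and
$c_1+c_2>0$, it has exactly one root $\lambda_0$ in $(0,\lambda_*)$. The next
statement is \cite[Theorem 3.2]{YT} with an explicit constant. It also covers
the case $c_1=c_2=0$, in which a root need not exist.

\begin{thm}\label{thm:1}
Assume {\rm(H)} and
\begin{equation}\label{crit}
H(0)=-c_0+\frac{r_p(c_1+c_2)}{(1-\ka)^2}<0 .
\end{equation}
Then Eq.~\eqref{main} is mean-square exponentially stable. More precisely, for
every $\lambda\in(0,\lambda_*)$ with $H(\lambda)\le0$, and in particular for
$\lambda=\lambda_0$,
\[
\E|X(t)|^2\le Ke^{-\lambda t}\,\E\|\xi\|^2\quad(t\ge0),\qquad
K=\frac{r_p(1+\ka)^2}{(1-\theta)^2}.
\]
\end{thm}

\begin{proof}
Put $B=K\E\|\xi\|^2$ and $\gamma=c_0-\lambda$. Since
$|Z(0)|\le(1+\ka)\|\xi\|$ and $H(\lambda)\le0$,
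\begin{equation}\label{const}
r_p\,\E|Z(0)|^2\le(1-\theta)^2B,\qquad
0\le r_p(c_1+c_2e^{\lambda r})\le(1-\theta)^2\gamma .
\end{equation}
Fix an integer $n\ge1$, let $\tau$ be the stopping time
$n\wedge\inf\{t\ge0:|X(t)|>n\}$, and set
\[
u(t)=e^{\lambda t}\,\E\big[|X(t)|^2;\,t<\tau\big],\qquad
M=\sup_{-r\le t\le n}u(t)<\infty .
\]
As $t<\tau$ implies $t-\delta(t)<\tau$, we have
\begin{equation}\label{delay}
e^{\lambda t}\,\E\big[|X(t-\delta(t))|^2;\,t<\tau\big]\le e^{\lambda r}M
\qquad(0\le t\le n).
\end{equation}

Apply the It\^o formula to $e^{c_0t}p_{\al(t)}|Z(t)|^2$, stopped at $\tau$. All
integrands are bounded before $\tau$, so the martingale part has mean zero. By
(H), and then by \eqref{const} and \eqref{delay}, for $0\le t\le n$,
\begin{align*}
e^{c_0t}\,\E\big[|Z(t)|^2;\,t<\tau\big]
&\le r_p\,\E|Z(0)|^2
+r_p\,\E\int_0^{t\wedge\tau}\!e^{c_0s}
\big(c_1|X(s)|^2+c_2|X(s-\delta(s))|^2\big)ds\\
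&\le(1-\theta)^2\big(B+(e^{\gamma t}-1)M\big).
\end{align*}
By convexity,
$|X(t)|^2\le|Z(t)|^2/(1-\theta)+\ka^2|X(t-\delta(t))|^2/\theta$. Inserting the
last two estimates and using $\ka^2e^{\lambda r}=\theta^2$, we get
\begin{equation}\label{key}
u(t)\le(1-\theta)e^{-\gamma t}\big(B+(e^{\gamma t}-1)M\big)+\theta M
=M-(1-\theta)e^{-\gamma t}(M-B).
\end{equation}

If $M>B$, then \eqref{key} gives $\sup_{[0,n]}u<M$, while
$\sup_{[-r,0]}u\le\E\|\xi\|^2\le B<M$. This is impossible, so $M\le B$. Finally,
$\tau\uparrow\infty$ as $n\to\infty$, and monotone convergence yields
$e^{\lambda t}\E|X(t)|^2\le B$.
\end{proof}

\begin{rem}
The proof does not need the moments to be continuous in time, or to be known in
advance to be finite. Their finiteness, which is used without comment in
\cite{YT}, is part of the conclusion. The bounded horizon keeps $e^{-\gamma t}$
in \eqref{key} away from zero, which is why the endpoint $H(\lambda)=0$ requires
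no extra argument.
\end{rem}

\section{Stability of EM approximations}\label{sec:num}

In this section we assume (H), \eqref{crit} and, as in \cite[Theorem 4.3]{YT},
\begin{equation}\label{growth}
|f(x,y,i)|^2\le C_0(|x|^2+|y|^2)\qquad\text{for all }(x,y,i).
\end{equation}
By (H), $g$ then satisfies a bound of the same form. The letter $C$ denotes
constants that depend only on the equation, on the constants in these
assumptions, and on $\lambda$.

Take a step $\e=r/N<1$ with $N$ an integer. Put $\al_n=\al(n\e)$,
$R_n=\lfloor\delta(n\e)/\e\rfloor$ and $\Delta w_n=w((n+1)\e)-w(n\e)$. Let
$Y_n=\xi(n\e)$ for $-N\le n\le0$, and abbreviate
\[
G_n=G(Y_{n-R_n},\al_n),\quad f_n=f(Y_n,Y_{n-R_n},\al_n),\quad
g_n=g(Y_n,Y_{n-R_n},\al_n).
\]
For $\ell\in\{0,1\}$, consider the scheme
\begin{equation}\label{EM}
Z_n=Y_n-G_{n-\ell},\qquad Z_{n+1}=Z_n+\e f_n+g_n\Delta w_n\qquad(n\ge0).
\end{equation}
The \emph{lagged} scheme $\ell=1$, with $Y_{-N-1}=\xi(-r)$, $R_{-1}=R_0$ and
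$\al_{-1}=\al_0$, is scheme (4.1) of \cite{YT}. The \emph{aligned} scheme
$\ell=0$ is the usual one for constant delays; see \cite{LY}. When $R_n=0$, it
defines $Y_n$ as the fixed point of the contraction $y\mapsto Z_n+G(y,\al_n)$.
For both schemes, $Y_n$ and $Z_n$ are $\F_{n\e}$-measurable. By linear growth,
their second moments are at most $\E\|\xi\|^2$ times a constant depending on $n$
and $\e$.

Condition (H) concerns $Y_n-G_n$, which differs from $Z_n$ by
$D_n=G_n-G_{n-\ell}$. Set
\[
\Phi_n=\E\big[p_{\al_n}|Z_n|^2\big],\qquad S_n=|Y_n|+|Y_{n-R_n}|+|Z_n| .
\]

\begin{lem}\label{lem:step}
For both schemes and all $n\ge0$,
\[
\Phi_{n+1}\le(1-c_0\e)\Phi_n
+\e p_{\max}\E\big[c_1|Y_n|^2+c_2|Y_{n-R_n}|^2\big]
+C\e\,\E\big[\e S_n^2+|D_n|S_n\big].
\]
\end{lem}

\begin{proof}
Write $p=(p_j)_{j\in\M}$ and $i=\al_n$. Given $\F_{n\e}$, the variables
$\al_{n+1}$ and $\Delta w_n$ are independent. Since
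$e^{\e Q}=I+\e Q+O(\e^2)$ and $|f_n|+|g_n|\le CS_n$,
\begin{align*}
\E\big[p_{\al_{n+1}}|Z_{n+1}|^2\,\big|\,\F_{n\e}\big]
&=(e^{\e Q}p)_i\big(|Z_n+\e f_n|^2+\e|g_n|^2\big)\\
&\le p_i|Z_n|^2
+\e\big\{p_i(2Z_n^\top f_n+|g_n|^2)+(Qp)_i|Z_n|^2\big\}+C\e^2S_n^2 .
\end{align*}
Replace $Z_n$ by $Z_n-D_n=Y_n-G_n$ inside the braces, apply (H), and change back
to $Z_n$ in the resulting $c_0$ term. Each change costs at most $C|D_n|S_n$. Now
take expectations.
\end{proof}

The next lemma is needed only for the lagged scheme.

\begin{lem}\label{lem:lag}
Let $\ell=1$ and let $\delta$ be uniformly continuous. Fix an integer $L\ge1$
and put $n_0=(L+1)(N+1)$. Then, for $n\ge n_0$,
\[
\|D_n\|_2\le\big(2\ka^L+o(1)\big)W,\qquad W=\max_{n-n_0\le k\le n}\|Y_k\|_2,
\]
where $o(1)\to0$ as $\e\to0$, uniformly in $n$ and $(\xi,i_0)$.
\end{lem}

\begin{proof}
Put $j'=j-R_j-1$, so that $G_j=G(Y_{j'+1},\al_j)$ and
$Y_{j'+1}=Z_{j'+1}+G_{j'}$. For $n-n_0+N\le j\le n$, we have $\|G_j\|_2\le W$
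and $\|f_j\|_2+\|g_j\|_2\le CW$.

Let $j\le k$ be such that $j,k,j',k'$ lie in this range, and put $h=|k-j|\e$ and
$h'=|k'-j'|\e$. Given $\F_{j\e}$, the event $\{\al_k\ne\al_j\}$ has probability
at most $Ch$, so
\[
\|G(Y_{j'+1},\al_k)-G_j\|_2\le C\sqrt h\,W .
\]
By \eqref{EM}, $\|Z_{k'+1}-Z_{j'+1}\|_2\le C(h'+\sqrt{h'})W$. The Lipschitz
property of $G$ now gives
\[
\|G_k-G_j\|_2\le\ka\|G_{k'}-G_{j'}\|_2+C\big(\sqrt h+\sqrt{h'}+h'\big)W .
\]
Moreover $h'\le h+\omega(h)+\e$, where $\omega$ is the modulus of continuity of
$\delta$. Both inequalities are symmetric in $j$ and $k$.

Apply them $L$ times, starting from $(j,k)=(n-1,n)$ and $h=\e$. The indices
remain in the stated range, and the finitely many values of $h$ and $h'$ tend to
zero with $\e$, uniformly in $n$. The last difference of values of $G$ has norm
at most $2W$.
\end{proof}

\begin{thm}\label{thm:2}
Assume {\rm(H)}, \eqref{crit} and \eqref{growth}. Let $\lambda\in(0,\lambda_*)$
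satisfy $H(\lambda)<0$; for instance, let $\lambda\in(0,\lambda_0)$. Suppose
that either
\begin{itemize}
\item[\rm(a)] $\ell=0$, or
\item[\rm(b)] $\ell=1$ and $\delta$ is uniformly continuous.
\end{itemize}
Then there is $\e_0>0$ such that, for every step $\e=r/N\le\e_0$,
\[
\E|Y_n|^2\le K'e^{-\lambda n\e}\,\E\|\xi\|^2\qquad(n\ge0),
\]
with $K'$ independent of $n$ and $(\xi,i_0)$. In particular,
$\limsup_{n\to\infty}\frac1{n\e}\ln\E|Y_n|^2\le-\lambda$. In case {\rm(a)}, $K'$
can be taken to be the constant $K$ of Theorem~\ref{thm:1}.
\end{thm}

\begin{proof}
Let $\vartheta=\ka e^{\lambda(r+\ell\e)/2}$, and take $\e$ so small that
$\vartheta\le(1+\theta)/2$ and $c_0\e\le1$. Put $a=p_{\min}(1-\vartheta)^2$ and
$b_n=K'e^{-\lambda n\e}\E\|\xi\|^2$. We prove by induction the statement
\[
P(n):\qquad\Phi_n\le ab_n\quad\text{and}\quad
\E|Y_k|^2\le b_k\ \text{ for }-N\le k\le n .
\]

\noindent{\bf Step 1.} Suppose that $P(n)$ holds and that
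$\|D_n\|_2\le\eta\sqrt{b_n}$. Then $\E S_n^2\le Cb_n$, and Lemma \ref{lem:step}
gives
\[
\Phi_{n+1}\le ab_n\Big(1-\e\Big[c_0
-\frac{r_p(c_1+c_2e^{\lambda r})}{(1-\vartheta)^2}-C(\e+\eta)\Big]\Big).
\]
As $(\e,\eta)\to(0,0)$, the square bracket tends to
$\lambda-H(\lambda)>\lambda$. Fix $\eta>0$ so that it exceeds $\lambda$ for all
small $\e$. Then $\Phi_{n+1}\le ab_n(1-\lambda\e)\le ab_{n+1}$, and therefore
\[
\|Y_{n+1}\|_2\le(1-\vartheta)\sqrt{b_{n+1}}+\ka\|Y_k\|_2,\qquad
k=n+1-\ell-R_{n+1-\ell}.
\]
If $k\le n$, the last term is at most $\vartheta\sqrt{b_{n+1}}$. If $k=n+1$,
move it to the left and use $\ka\le\vartheta$. In either case $P(n+1)$ follows.

\medskip\noindent{\bf Step 2.} In case (a), $D_n=0$ for all $n$, and $P(0)$
holds with $K'=K$. Step 1 finishes this case.

In case (b), choose $L$ with $2\theta^Le^{\lambda r/2}<\eta$. For $n\ge n_0$,
Lemma \ref{lem:lag} and $P(n)$ give
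\[
\|D_n\|_2\le\big(2\ka^L+o(1)\big)e^{\lambda(L+1)(r+\e)/2}\sqrt{b_n}
=\big(2\theta^Le^{\lambda r/2}+o(1)\big)\sqrt{b_n}\le\eta\sqrt{b_n}
\]
for all small $\e$. None of these restrictions on $\e$ involves $K'$. For each
such $\e$, choose $K'$ so large that $P(n_0)$ holds for all $(\xi,i_0)$, and
apply Step 1.
\end{proof}

\begin{rem}
Case (a) uses only that the $R_n$ are deterministic integers in $[0,N]$. It
remains true with $\max\{R_n,1\}$ in place of $R_n$, which makes the aligned
scheme fully explicit. Case (b) covers the example in \cite{YT}, where
$\delta(t)=2-\cos t$.
\end{rem}

Theorem 4.3 of \cite{YT} is case (b) without the uniform continuity of $\delta$.
Step 4 of its proof applies (H) as though $D_n$ were zero. The following example
shows that the statement itself fails. It uses the familiar renewal argument for
second moments of linear equations; compare \cite{AMR}.

\begin{exm}\label{ex}
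Let $d=m=r=1$, let $\M$ consist of one point, and take
\[
G(y)=\tfrac12y,\quad f(x,y)=-5\big(x-\tfrac12y\big),\quad
g(x,y)=3\big(x-\tfrac12y\big),\quad
\delta(t)=\sin^2\!\big(\tfrac\pi2\,3^{\lfloor t\rfloor}t\big).
\]
The delay is continuously differentiable, but not uniformly continuous.
Condition (H) holds with $c_0=1$ and $c_1=c_2=\frac1{16}$. With $\ka=\frac12$ we
get $H(0)=-\frac12$, and \eqref{growth} is clear. The equation has a unique
global solution: $Z$ is a geometric Brownian motion, and
$X(t)=Z(t)+\frac12X(t-\delta(t))$ is solved by contraction in the supremum norm
on bounded intervals.

We claim that, for $\xi\equiv1$ and $N=3^j$ with $j$ large, the lagged scheme
satisfies
\begin{equation}\label{unstable}
\limsup_{n\to\infty}\frac1{n\e}\ln\E|Y_n|^2\ge0 .
\end{equation}
For $n\ge jN$, the number $3^{\lfloor n\e\rfloor}n\e$ is an integer with the
parity of $n$. For such $n$, therefore, $R_n=0$ if $n$ is even and $R_n=N$ if
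$n$ is odd. Write the scheme as
\[
Y_n=Z_n+\tfrac12Y_{n-1-R_{n-1}},\qquad U_n=Y_n-\tfrac12Y_{n-R_n},\qquad
Z_{n+1}=Z_n-5\e U_n+\zeta_n,
\]
where $\zeta_n=3U_n\Delta w_n$. Regard the $\zeta_n$ as inputs to a
deterministic linear recursion. Let $y_n$, $z_n$ and $h_{n,k}$ be the values of
$Y_n$, $Z_n$ and $U_n$ produced by zero initial data and the single input
$\zeta_k=1$. Then $U_n$ is a deterministic number plus
$\sum_{k<n}h_{n,k}\zeta_k$. The $\zeta_k$ are centered and orthogonal, so
\begin{equation}\label{renewal}
\E U_n^2\ge9\e\sum_{0\le k<n}h_{n,k}^2\,\E U_k^2 .
\end{equation}
Since $U_0=\frac12$ and $h_{k+1,k}\in\{\frac12,1\}$, every $\E U_n^2$ is
positive.

Now let $k\ge jN$ and $k<n\le k+N$. We have $z_{k+1}=1$, and $y_i=z_i=0$ for
$i\le k$. Thus the terms with delay $N$ vanish, and
\[
h_{n,k}=\tfrac12y_n=\tfrac12z_n\quad(n\text{ even}),\qquad
h_{n,k}=y_n=z_n+\tfrac12z_{n-1}\quad(n\text{ odd}).
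\]
As $z_{n+1}=z_n-5\e h_{n,k}$, for even $n$ with $k<n<k+N$ we obtain
\[
z_{n+1}=\big(1-\tfrac52\e\big)z_n,\qquad
z_{n+2}=\big(1-10\e+\tfrac{25}2\e^2\big)z_n .
\]
Hence $z_n=e^{-5(n-k)\e}+O(\e)$ for $k<n\le k+N$. Uniformly in $k\ge jN$, it
follows that
\[
9\e\sum_{n=k+1}^{k+N}h_{n,k}^2
=9\cdot\frac12\Big(\frac14+\frac94\Big)\int_0^1e^{-10t}\,dt+O(\e)
=\frac98\big(1-e^{-10}\big)+O(\e).
\]
This exceeds $1.1$ when $j$ is large. Summing \eqref{renewal} over $n\ge jN$, we
find that $\Sigma=\sum_{n\ge jN}\E U_n^2$ satisfies $\Sigma\ge1.1\,\Sigma$.
Since $\Sigma>0$, it must be infinite. So $\E|Y_n|^2$ cannot decay
exponentially, which proves \eqref{unstable}.
\end{exm}

\section{Concluding remarks}\label{sec:con}

The criterion of Yang and Tran for exact solutions reduces to the single
inequality \eqref{key}, in which the delay enters only through its bound $r$.
Under linear growth of the drift, the aligned EM scheme inherits every smaller
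decay rate for small steps, again with no regularity of the delay. The lagged
scheme does so for uniformly continuous delays, but can be unstable for a
continuously differentiable one. We have not determined the exact class of
delays for which the lagged scheme preserves stability.

\end{document}
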